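\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Exponential Convergence Criteria\\
for the Discrete-Time Altafini Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits two theorems of Liu, Chen, Ba\c{s}ar, and Belabbas on the
discrete-time Altafini model with positive self-weights, nonzero weights bounded away
from zero, and repeatedly jointly strongly connected signed digraphs. The theorems say
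that (1) a given clustering is reached exponentially fast, from almost every state at
every sufficiently late initial time, exactly when the digraphs are repeatedly jointly
structurally balanced with respect to it; and (2) the state tends to zero exponentially
fast, uniformly in the initial time, exactly when they are repeatedly jointly
structurally unbalanced. We obtain both from a single lemma, which is proved by one
inequality and the pigeonhole principle. No lifted system, cycle criterion for balance,
or consensus theorem is used. The lemma also gives an explicit convergence rate, and a
version of (2) that needs no connectivity assumption.
\end{abstract}

\section{Introduction}

In a linear consensus process, every agent repeatedly replaces its opinion by a weighted
average of the opinions it can observe \cite{degroot,tsitsiklis,blondel,moreau}.
Altafini's model \cite{altafini} adds antagonism: the opinion of a distrusted neighbor
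enters the average with its sign reversed. The network is then a signed digraph, and
the agents may agree, split into two opposed camps, or all become neutral.

For time-varying digraphs that are repeatedly jointly strongly connected, Meng, Shi,
Johansson, Cao, and Hong \cite{meng} showed that the opinions in the discrete-time model
converge to limits of equal absolute value. Liu, Chen, Ba\c{s}ar, and Belabbas
\cite{liu,liutac} then characterized, in terms of structural balance, when each type of
limit is approached exponentially fast. Their proof uses the lifting of Hendrickx
\cite{lift}, which replaces the $n$ agents by $2n$ cooperating ones. They start from the
cycle criterion for balance, convert a negative undirected cycle into a negative directed
closed walk and then into a negative directed cycle, determine the components of the
lifted graph, and finally quote convergence theorems for consensus processes. Expanded
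systems also underlie the related results in \cite{xia,wang,dmeng}. Another route
\cite{pc,pcc} obtains asymptotic convergence, under weaker connectivity assumptions, from
a theory of the averaging inequalities satisfied by the absolute values of the opinions.

The contribution of this paper is a direct and self-contained proof of both criteria of
\cite{liu}. We follow the set of agents whose opinions are nearly extreme. With a
suitable moving threshold, this set can only shrink, and its members keep their initial
signs. If it becomes empty, the norm of the state has contracted. If not, it stays fixed
over some time window, and the initial signs show that this window is balanced. The same
alternative settles the balanced case, so even the classical exponential consensus
theorem does not have to be quoted.

The closest earlier argument is that of \cite[Section 3]{meng}. There, a deficit in one
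absolute value is spread through the network at the cost of a constant factor per step,
as in the classical consensus proofs \cite{tsitsiklis,blondel}, and the signs are
treated afterwards by separate limiting arguments. We borrow this propagation idea. What
we add is that one finite-time inequality carries the signs along with the absolute
values, and so produces either a uniform contraction or a balanced partition. The fact
that an arc of the wrong sign cannot recur along a solution with a nonzero limit appears
in the proof of \cite[Theorem 2.3]{meng}; see also \cite[Section 5.3]{pcc}. The necessity
argument for the zero limit is a shortened form of the one in \cite{liu}, and the change
of variables $x_i\mapsto b_ix_i$ is Altafini's gauge transformation \cite{altafini}.

Section \ref{model} describes the model, and Section \ref{main} states the results. They
are proved in Section \ref{analysis}. Section \ref{discuss} removes the connectivity
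assumption from the criterion for the zero limit, and Section \ref{ending} concludes.

\subsection{Preliminaries}

Throughout, $[n]=\{1,\ldots,n\}$ and $\|x\|=\max_i|x_i|$. We set $\sgn y=1$ for $y\ge0$
and $\sgn y=-1$ for $y<0$, and apply $\sgn$ to vectors entrywise. The arc from vertex $j$
to vertex $i$ is written $(j,i)$. In a signed digraph each arc carries a sign $\pm1$, and
we allow two arcs of opposite signs from $j$ to $i$. A set $\cS$ of vertices is
{\em closed} if every arc that ends in $\cS$ also starts in $\cS$. In a strongly connected
digraph, the only nonempty closed set is the whole vertex set.

\section{The Discrete-Time Altafini Model}\label{model}

The opinions of $n>1$ agents form a vector $x(t)\in\R^n$ which obeys
\begin{equation}
x(t+1)=A(t)x(t),\qquad A(t)=[a_{ij}(t)],\qquad t\ge1. \label{sys}
\end{equation}
A solution may start at any initial time $s\ge1$. The weights are subject to the same
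conditions as in \cite{liu}.

\begin{assumption}\label{assume}
There is a number $\beta\in(0,1)$ such that, for all $i,j\in[n]$ and all $t$,
\[
a_{ii}(t)>0,\qquad \sum_{l=1}^n|a_{il}(t)|=1,\qquad
a_{ij}(t)\ne0\ \Longrightarrow\ |a_{ij}(t)|\ge\beta .
\]
\end{assumption}

In particular, $\|A(t)y\|\le\|y\|$ for every $y$, so the norm of a solution never
increases.

The {\em neighbor graph} $\G(t)$ has vertex set $[n]$ and an arc $(j,i)$ of sign
$\sgn a_{ij}(t)$ for each nonzero $a_{ij}(t)$. The signed arcs that occur in a window of
length $p$ make up the graph
\[
\HH(s,p)=\G(s)\cup\G(s+1)\cup\cdots\cup\G(s+p-1).
\]
Following \cite{liu}, the sequence $\{\G(t)\}$ has a property {\em repeatedly jointly}
if, for some positive integers $p$ and $q$, all the graphs $\HH(q+kp,p)$, $k\ge0$, have it.

\begin{remark}\label{windows}
Every window of length $q+2p$ contains one of these blocks of length $p$. Hence a property
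that survives the addition of arcs, such as strong connectivity, holds repeatedly jointly
if and only if there is a $p$ for which $\HH(s,p)$ has it for every $s\ge1$. Any larger
$p$ then works as well. \hfill$\Box$
\end{remark}

\subsection{Modulus Consensus}

Let $\cI=\{b\in\{1,-1\}^n: b_1=1\}$. A vector $b\in\cI$ is a {\em clustering}: it sorts
the agents into two camps, one of which may be empty. The {\em nonzero modulus consensus}
corresponding to $b$ is convergence of $x(t)$ to $cb$ for some $c\ne0$. It is reached
{\em exponentially fast for almost all initial conditions at time $s$} if there are
$C>0$ and $\lambda\in(0,1)$ such that, for each $x(s)$ outside a set of measure zero,
some $c\ne0$ satisfies
\[
\|x(t)-cb\|\le C\lambda^{t-s}\|x(s)\|\qquad\mbox{for all } t\ge s .
\]
The system {\em converges to zero exponentially fast} if there are $C>0$ and
$\lambda\in(0,1)$ such that
\begin{equation}
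\|x(t)\|\le C\lambda^{t-s}\|x(s)\|\qquad
\mbox{for all } t\ge s\ge1 \mbox{ and all } x(s)\in\R^n . \label{zero}
\end{equation}

\section{Main Results}\label{main}

\subsection{Structural Balance}

A signed digraph on $[n]$ is {\em structurally balanced with respect to}
$u\in\{1,-1\}^n$ if each arc $(j,i)$ has sign $u_iu_j$. That is, arcs within a camp are
positive and arcs between the camps are negative. The vectors $u$ and $-u$ give the same
condition. The digraph is {\em structurally unbalanced} if no such $u$ exists.

Unbalance survives the addition of arcs, so Remark \ref{windows} applies to it. Balance
with respect to a given $b$ is checked arc by arc. Thus $\{\G(t)\}$ is repeatedly jointly
structurally balanced with respect to $b$ exactly when there is a $q$ such that every
$\G(t)$ with $t\ge q$ is balanced with respect to $b$.

For $u\in\{1,-1\}^n$, the number
\[
1-u_i\,(A(t)u)_i=\sum_{j=1}^n|a_{ij}(t)|\,\bigl(1-u_iu_j\sgn a_{ij}(t)\bigr)
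\]
is twice the total absolute weight of the arcs $(j,i)$ whose sign is not $u_iu_j$.
Therefore
\begin{equation}
\begin{array}{ll}
A(t)u=u & \mbox{if $\G(t)$ is balanced with respect to $u$,}\\[2pt]
\|A(t)u-u\|\ge2\beta & \mbox{otherwise.}
\end{array}\label{gap}
\end{equation}

\subsection{Exponential Convergence}

The following are Theorems 1 and 2 of \cite{liu}, with the role of the initial time made
explicit. The first concerns nonzero limits.

\begin{theorem}\label{thm1}
Let Assumption \ref{assume} hold, let $\{\G(t)\}$ be repeatedly jointly strongly
connected, and let $b\in\cI$. The nonzero modulus consensus corresponding to $b$ is
reached exponentially fast, for almost all initial conditions at every sufficiently late
initial time, if and only if $\{\G(t)\}$ is repeatedly jointly structurally balanced with
respect to $b$. More precisely:
\begin{itemize}
\item[(i)] If $\G(t)$ is balanced with respect to $b$ for all $t\ge q$, then this
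convergence holds for every initial time $s\ge q$. It also holds for $s<q$, unless all
solutions starting at time $s$ tend to zero.
\item[(ii)] If a single solution, starting at any time, converges to a nonzero multiple
of $b$, then $\G(t)$ is balanced with respect to $b$ for all large $t$.
\end{itemize}
\end{theorem}

The second concerns the zero limit.

\begin{theorem}\label{thm2}
Let Assumption \ref{assume} hold and let $\{\G(t)\}$ be repeatedly jointly strongly
connected. System \eqref{sys} converges to zero exponentially fast, in the sense of
\eqref{zero}, if and only if $\{\G(t)\}$ is repeatedly jointly structurally unbalanced.
\end{theorem}

Both theorems are proved in Section \ref{proofs}.

\begin{remark}
The statements in \cite{liu} do not mention the initial time, but the proofs there use
the readings above: balance is taken to hold from the initial time on
\cite[Remark 2]{liu}, and exponential stability is identified with uniform asymptotic
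stability. Neither convention can be dropped. To see this, consider
\[
A_\pm=\begin{bmatrix} a & \pm(1-a)\\ \pm(1-a) & a\end{bmatrix}.
\]
On the vectors $(1,1)$ and $(1,-1)$, the matrix $A_+$ has eigenvalues $1$ and $2a-1$,
respectively, while $A_-$ has eigenvalues $2a-1$ and $1$.

First let $a=1/2$, $A(1)=A_-$, and $A(t)=A_+$ for $t\ge2$. The graphs are balanced with
respect to $(1,1)$ from time $2$ on, yet $x(3)=0$ for every $x(1)$. So the exception in
Theorem \ref{thm1}(i) does occur.

Next let $a=3/4$ and, for $k=1,2,\ldots$ in turn, apply $A_+$ for $k$ steps and $A_-$ for
$k$ steps. Each matrix is used with asymptotic frequency $1/2$, so every solution is
$O(2^{-t/3})$, with a constant depending on its initial time. The balanced runs are
arbitrarily long, so the sequence is not repeatedly jointly structurally unbalanced.
Thus Theorem \ref{thm2} needs the uniformity in \eqref{zero}. \hfill$\Box$
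\end{remark}

\subsection{Convergence Rate}

The rates in \cite{liu} are expressed through absolute probability sequences. Our proofs
give a bound in terms of $n$, $\beta$, and the window length. We do not claim that it is
sharper.

\begin{proposition}\label{rate}
Let Assumption \ref{assume} hold, let $\HH(\tau,p)$ be strongly connected for every
$\tau\ge1$, and put $\rho=1-\beta^{np}$. Consider a solution starting at time $s$, and
write $N(t)=\lfloor (t-s)/(np)\rfloor$ for $t\ge s$.
\begin{itemize}
\item[(i)] If $\G(t)$ is balanced with respect to $b\in\cI$ for all $t\ge s$, then there
is a $c\in\R$ such that $\|x(t)-cb\|\le2\rho^{N(t)}\|x(s)\|$ for all $t\ge s$.
\item[(ii)] If every $\HH(\tau,p)$ is unbalanced, then
$\|x(t)\|\le\rho^{N(t)}\|x(s)\|$ for all $t\ge s$.
\end{itemize}
\end{proposition}

These bounds are established in the course of proving the two theorems.

\section{Analysis}\label{analysis}

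\subsection{A Graphical Result}

The next lemma says that if a solution fails to contract, then its initial signs describe
a balanced part of the network.

\begin{lemma}\label{key}
Let Assumption \ref{assume} hold and let $p\ge1$. Suppose that a solution of \eqref{sys}
satisfies
\[
\|x(s+np)\|>(1-\beta^{np})\,\|x(s)\|,
\]
and put $u=\sgn x(s)$. Then one of the graphs $\HH(s+kp,p)$, $0\le k<n$, has a nonempty
closed set $\cS$ such that every arc $(j,i)$ with $i\in\cS$ has sign $u_iu_j$. In
particular, if these $n$ graphs are strongly connected, one of them is balanced with
respect to $u$.
\end{lemma}

\noindent{\bf Proof:}
The hypothesis forces $x(s)\ne0$. Shift time and rescale so that $s=0$ and $\|x(0)\|=1$.
Then $\|x(t)\|\le1$ for all $t\ge0$. Define
\[
\cS(t)=\{\,i\in[n] : |x_i(t)|>1-\beta^t\,\}.
\]
Let $i\in\cS(t+1)$ and $a_{ij}(t)\ne0$. With
$\sigma_l=\sgn x_i(t+1)\cdot\sgn a_{il}(t)$, we have
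\[
\beta^{t+1}>1-|x_i(t+1)|=\sum_{l=1}^n|a_{il}(t)|\,\bigl(1-\sigma_lx_l(t)\bigr)
\ge\beta\,\bigl(1-\sigma_jx_j(t)\bigr),
\]
since every term of the sum is nonnegative. Hence $\sigma_jx_j(t)>1-\beta^t\ge0$, which
means that
\begin{equation}
j\in\cS(t)\qquad\mbox{and}\qquad
\sgn a_{ij}(t)=\sgn x_i(t+1)\cdot\sgn x_j(t). \label{step}
\end{equation}

Because $a_{ii}(t)>0$, we may take $j=i$. This shows that $\cS(t+1)\subseteq\cS(t)$, and
that an agent in $\cS(t+1)$ has the same sign at times $t$ and $t+1$. By induction,
$\sgn x_i(t)=u_i$ whenever $i\in\cS(t)$. So the sign in \eqref{step} is $u_iu_j$.

By hypothesis, $\cS(np)$ is nonempty. Among the $n+1$ nonempty subsets
$\cS(0)\supseteq\cS(p)\supseteq\cdots\supseteq\cS(np)$ of $[n]$, two consecutive ones
must coincide. Thus, for some $k<n$, $\cS(t)$ equals a fixed nonempty set $\cS$ for
$kp\le t\le(k+1)p$. Now \eqref{step}, for $kp\le t<(k+1)p$, is the assertion.
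\done

\subsection{Proofs of Main Results}\label{proofs}

\noindent{\bf Proof of Theorem \ref{thm1}:}
(i) By Remark \ref{windows}, we may fix $p$ such that every $\HH(\tau,p)$ is strongly
connected. Put $\rho=1-\beta^{np}$, and consider a solution starting at $s\ge q$. Balance
gives
\[
b_ix_i(t+1)=\sum_{j=1}^n|a_{ij}(t)|\,b_jx_j(t),
\]
so the intervals $J(t)=[\min_ib_ix_i(t),\,\max_ib_ix_i(t)]$ satisfy
$J(t+1)\subseteq J(t)$. Let $r(t)$ be half the length of $J(t)$. We claim that
$r(\tau+np)\le\rho\,r(\tau)$ for all $\tau\ge s$.

Suppose that this fails for some $\tau$; then $r(\tau)>0$. Let $m$ be the midpoint of
$J(\tau)$. By \eqref{gap}, $y(t)=x(t)-mb$ is also a solution, and
\[
\|y(\tau+np)\|\ge r(\tau+np)>\rho\,r(\tau)=\rho\,\|y(\tau)\| .
\]
Lemma \ref{key} provides a strongly connected graph $\HH(\tau+kp,p)$ that is balanced with
respect to $u=\sgn y(\tau)$. It is also balanced with respect to $b$. Hence
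$b_iu_i=b_ju_j$ along each of its arcs, and so $b_iu_i$ does not depend on $i$. But the
numbers $b_iy_i(\tau)$ include both $r(\tau)$ and $-r(\tau)$. This contradiction proves
the claim.

The intervals therefore shrink to a point $c$, and
\[
\|x(t)-cb\|\le2r(t)\le2\rho^{\lfloor(t-s)/(np)\rfloor}\|x(s)\| ,
\]
which is Proposition \ref{rate}(i). The limit $c=\lim_{t\to\infty}x_1(t)$ is a linear
function of $x(s)$, and it equals $1$ when $x(s)=b$. So it vanishes only on a hyperplane.
If $s<q$, apply the bound from time $q$ on and absorb the first $q-s$ steps into the
constant. Then $c$ is still linear in $x(s)$, so it vanishes either identically or only
on a hyperplane.

(ii) Rescale the solution so that $x(t)\to b$. Then
\[
\|A(t)b-b\|\le\|A(t)(b-x(t))\|+\|x(t+1)-b\|\le\|b-x(t)\|+\|x(t+1)-b\|\to0 .
\]
By \eqref{gap}, $\G(t)$ is balanced with respect to $b$ for all large $t$.
\done

\noindent{\bf Proof of Theorem \ref{thm2}:}
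For sufficiency, use Remark \ref{windows} to fix $p$ such that every $\HH(s,p)$ is
strongly connected and unbalanced. By Lemma \ref{key},
$\|x(s+np)\|\le\rho\|x(s)\|$ for all $s$ and all $x(s)$, where $\rho=1-\beta^{np}$. Since
the norm never increases, iteration gives Proposition \ref{rate}(ii), and hence
\eqref{zero} with $C=1/\rho$ and $\lambda=\rho^{1/(np)}$.

For necessity, assume \eqref{zero} and choose $p$ with $C\lambda^p<1$. If some $\HH(s,p)$
were balanced with respect to a vector $u$, then by \eqref{gap} the solution with
$x(s)=u$ would have $x(s+p)=u$, contrary to \eqref{zero}. So every $\HH(s,p)$ is
unbalanced.
\done

\section{Discussions}\label{discuss}

Strong connectivity enters Lemma \ref{key} only in its last sentence, so the proof of
Theorem \ref{thm2} extends to arbitrary graph sequences. Call a nonempty closed set $\cS$
{\em balanced} if, for some $u\in\{1,-1\}^n$, every arc $(j,i)$ with $i\in\cS$ has sign
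$u_iu_j$. Such sets correspond to the in-isolated structurally balanced subgraphs that
are known to obstruct stability for a fixed graph in continuous time \cite{pmc}. Related
discrete-time results are in \cite{xia} and \cite[Section 5]{liu}.

\begin{proposition}\label{general}
Let Assumption \ref{assume} hold. System \eqref{sys} converges to zero exponentially
fast, in the sense of \eqref{zero}, if and only if there is a $p$ such that none of the
graphs $\HH(s,p)$, $s\ge1$, has a balanced closed set.
\end{proposition}

\noindent{\bf Proof:}
Given such a $p$, Lemma \ref{key} yields $\|x(s+np)\|\le(1-\beta^{np})\|x(s)\|$ for all
$s$ and all $x(s)$, and \eqref{zero} follows as before. Conversely, assume \eqref{zero}
and choose $p$ with $C\lambda^p<1$. Suppose that some $\HH(s,p)$ has a balanced closed set
$\cS$, with sign vector $u$. By induction on $t$, the solution with $x(s)=u$ satisfies
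$x_i(t)=u_i$ for $i\in\cS$ and $s\le t\le s+p$. Then $\|x(s+p)\|=\|x(s)\|=1$, contrary to
\eqref{zero}.
\done

Recall that a root of a digraph is a vertex from which all vertices can be reached. In a
digraph that has a root, the roots form a closed set contained in every nonempty closed
set. A balanced closed set then exists exactly when the subgraph induced by the roots is
balanced. Having a root and having no balanced closed set both survive the addition of
arcs. Hence, under Assumption \ref{assume}, a repeatedly jointly rooted sequence satisfies
\eqref{zero} if and only if, for some $p$, every $\HH(s,p)$ is rooted and its roots induce
an unbalanced subgraph. This covers uniform exponential convergence to zero for the
rooted sequences left to future work in \cite{liu}. It does not describe their nonzero
limits.

\section{Conclusion}\label{ending}

Both exponential convergence criteria of \cite{liu} have been derived, under the same
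assumptions on weights and connectivity, from one fact: the nearly extreme agents form a
shrinking set on which signs do not change. The argument stays with the original $n$
agents, uses only the definition of structural balance, and relies on no outside
convergence result.

\end{document}
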